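# Chronological Splits Make Bayes-Optimal Node Classification Local on Every Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-supervised node classification when old nodes are labelled, recent nodes are not, and the chance of observing a link decays with the time lag between its endpoints. We prove that, under stationary arrivals and finite memory, such a split eliminates long-range dependence. On every bounded-degree graph, the posterior of a test node is determined by its radius-$R$ neighborhood up to an error exponentially small in $R$, even if all distant labels are revealed. The constants depend only on the degree and the decay profile. They do not depend on the geometry of the graph, the number of classes, or the strength of the signal. It follows that Bayes accuracy can be approached in linear time, and that the Bayes risk has no sharp threshold in the link density. For finite alphabets, a learner that knows neither the feature law nor the link law approaches Bayes accuracy by replaying the split inside the training period. Locality fails for random splits at every label fraction. The proof rests on a conservation law obtained from invariance under time translation.

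## 1 Introduction

Many node classification benchmarks are split by date. The IMPaCT paper (Anonymous) reports an accuracy of about 57% on ogbn-mag under the chronological split, against 63% under a random split. It traces the difference to the dependence of links on time lag, introduces the Temporal Stochastic Block Model (TSBM), and aligns two moments of the aggregated messages across time.

Behind that work lies a more basic question: **can a scalable predictor, trained on the past, be as accurate on recent nodes as the best predictor of any kind?**

Distribution shift is only one obstacle. A scalable predictor reads a small neighborhood, while the posterior depends on the whole graph. In static models the difference is real, and local rules can stay far from optimal at every radius. One might expect a chronological split to make this worse. We show that it removes the obstacle (Table 1).

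**Table 1:** Radius needed to come within $\delta$ of the Bayes error at a test node. The worst case is taken over the models of Section 3.2 with degree at most $D$, for large $D$ and small $\delta$.

| Split | Radius |
|---|---|
| Chronological, continuous or fine timestamps | $\Theta(\log(1/\delta))$ |
| Chronological, one timestamp for all test nodes | unbounded |
| Random, any label fraction below one | unbounded |

**Contributions.**
(a) We prove exponential locality of the posterior with no assumption of tree-likeness, amenability, symmetry or weak signal.
(b) We deduce linear-time approximation of Bayes accuracy and the absence of sharp thresholds.
(c) We give a learner whose training and test problems have exactly the same law and whose error approaches the Bayes error.
(d) We show that locality fails for random splits and for coarse timestamps.

## 2 Related Work

### 2.1 Graph Neural Networks and Local Inference

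Baranwal et al. (2023) study optimality among local classifiers on sparse random graphs, and Baranwal (2026) studies the value of depth in that setting.

The results we know that compare local rules with *all* estimators need special structure.

- El Alaoui & Montanari (2021) prove near-optimality of local algorithms on amenable graphs with a little side information. They also show that a gap persists on random regular graphs.
- Information percolation (Polyanskiy & Wu, 2020) applies to arbitrary graphs, but gives decay only for weak signals.
- On trees, distant labels are irrelevant for two symmetric classes with side information (Yu & Polyanskiy, 2023). For more classes, Gu & Polyanskiy (2023) prove this at low and high signal, and disprove it in general for four or more classes.

Our theorem needs none of these restrictions. Its hypotheses concern time.

### 2.2 Domain Adaptation

IMPaCT bounds a Wasserstein distance between training and test representations. Such a bound compares test risk with training risk, but it does not measure the information that a representation discards. We compare directly with the Bayes risk given the entire dataset. Our training scheme is the familiar rolling-origin backtest (Tashman, 2000). The new part is its optimality guarantee.

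### 2.3 Prior Studies

Hajek & Sankagiri (2019) and Wu et al. (2021) study message passing on growing random graphs.

The closest phenomenon to ours is threshold saturation in spatially coupled codes, where a known boundary lets iterative decoding reach the optimal threshold (Kudekar et al., 2013; 2015; Kumar et al., 2014; Kasai, 2026). We borrow from that literature the idea of exploiting translations. Its proofs use density evolution on locally tree-like ensembles. Our argument applies to a fixed finite graph, where density evolution is unavailable.

Three other ideas are borrowed: deriving correlation decay from a Ward identity (Aizenman & Simon, 1980), comparing derivatives by local modification (Aizenman & Grimmett, 1991), and the hole-filling iteration (Widman, 1971).

## 3 Method Explanation

### 3.1 Motivation: A Conserved Current

Fix a target node. Move the timestamp of another node $u$ from the distant past to the present, and follow the information available about the target.

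Apart from a jump when $u$ loses its label, the total change is a nonnegative number $\sigma_u$. It is also a sum of contributions from the links of $u$. A link depends only on a time difference, so its contributions at its two endpoints cancel. The $\sigma_u$ are therefore the sources of a current whose only sink is the target.

We show that the current through a node is at most a constant times its own source. The total source outside a ball is then at most a constant times the source on its boundary. This forces exponential decay, however fast the ball grows.

### 3.2 Problem Setting

Let $G=(V,E)$ be any finite simple graph on $n$ nodes, with degrees $d_v$. Its edges are the pairs that are allowed to link.

**Assumption 1 (labels and marks).** The label–feature pairs $(Y_v,X_v)$ are independent, with $Y_v\in\{1,\dots,q\}$. Given these pairs, the edges carry independent marks $O_e$, and the law of $O_e$ depends only on the pairs at its endpoints. A mark may take the value $\varnothing$, meaning no link. All these laws are arbitrary and may vary between nodes and between edges.

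**Assumption 2 (stationarity).** The timestamps $t_v$ are i.i.d. uniform on $[-H,0]$, independent of labels, features and marks. Each edge $e=uv$ tosses an independent coin with success probability $k(t_u-t_v)$. The observed link is $W_e=O_e$ on success and $W_e=\varnothing$ otherwise.

**Assumption 3 (decay).** The function $k\ge0$ is even, Lipschitz and nonincreasing in $|\tau|$. For the test horizon $T>0$ and some $\varepsilon,\rho>0$,

$$k(0)\le1-\varepsilon,\qquad k(T)\ge\varepsilon,\qquad k(\rho)=0,\qquad H\ge T+\rho. \tag{1}$$

The data consist of $G$, all timestamps, features and observed links, and the labels of the nodes with $t_v<-T$. The other nodes are test nodes.

Suppose $O_{uv}$ is a plain link with probability $B_{Y_uY_v}$. Then the model is the TSBM with a common, truncated decay profile, restricted to the pairs in $G$. Marks that are never null give group synchronization, pairwise comparisons, and graphs with edge features. The test nodes may form a strongly coupled graph with many short cycles.

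### 3.3 Outline

Section 4 treats locality, Section 5 treats learning, and Section 6 gives the counterexamples. Complete proofs are in the Appendix.

## 4 Locality of the Posterior

Fix a target $o$ and condition on any timestamp $t_o\in[-T,0]$. Let $P\in\mathbb R^q$ be the posterior of $Y_o$ given the data. Norms are Euclidean.

### 4.1 Exponential Decay on Arbitrary Graphs

**Definition 4.1.** For $F\subseteq V\setminus\{o\}$, let $P_F^+$ be the posterior when all labels in $F$ are revealed in addition. Let $P_F^-$ be the posterior when the link observations at the test nodes of $F$ are discarded.

**Definition 4.2.** Give node $u$ the length $\ell_u=\varepsilon^{12d_u}$. Let $\Delta(u)$ be the minimum of $\ell_{u_1}+\dots+\ell_{u_m}$ over paths $o=u_0,u_1,\dots,u_m=u$.

**Theorem 4.1.** *Under Assumptions 1–3, if $\Delta\ge r$ on $F$, then*

$$\mathbb E|P_F^+-P|^2+\mathbb E|P-P_F^-|^2\le6\,\varepsilon^{-2}d_o\,e^{-r}. \tag{2}$$

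**Sketch of proof.** Give each node its own test window. The current of Section 3.1 is conserved for every choice of windows, so the sources decay exponentially. The sources also bound the derivatives of the risk with respect to the window endpoints. Closing the windows in $F$ from the left yields $P_F^+$, and closing them from the right yields $P_F^-$. See Appendices A.1–A.4.

From now on, suppose all degrees are at most $D$. Write $P_R^\pm$ when $F$ consists of the nodes at graph distance at least $R\ge1$ from $o$. The posterior $P_R^-$ uses only data within distance $R$.

**Corollary 4.1.1.** *The error probability of $\arg\max P_R^-$ exceeds the Bayes error by at most*

$$\varepsilon^{-1}\sqrt{12D}\,\exp\left(-\varepsilon^{12D}R/2\right).$$

*Hence, for fixed $q,D,\varepsilon,\delta$ and given likelihoods, all test nodes can be classified within $\delta$ of the Bayes error in $O(n)$ operations. Radius $O(\log(1/\delta))$ suffices, and this order is necessary.*

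**Corollary 4.1.2.** *Deleting each observed link independently with probability $\delta\le1/2$ increases the Bayes squared-error risk at $o$ by at most $C(\varepsilon,D)\,\delta$.*

Thus no sequence of such models has a discontinuous transition in the link density. Both corollaries are proved in Appendix A.5.

### 4.2 Discrete Timestamps

The TSBM uses discrete time. Suppose timestamps are rounded down to multiples of $w$ before the coins are tossed, where $T/w$ and $H/w$ are integers.

**Theorem 4.2.** *Let $k$ be twice continuously differentiable. There are $w_0,c,C>0$, depending only on $k,T,H,D$, such that for $w\le w_0$,*

$$\mathbb E|P_R^+-P|^2+\mathbb E|P-P_R^-|^2\le Ce^{-cR}.$$

**Sketch of proof.** Rounding changes the conservation law at $u$ by $O(w)\sigma_u$, and the source absorbs this error. See Appendix A.6.

## 5 Exact Alignment by Replay

In this section timestamps are continuous and $H\ge2T+\rho$.

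**Definition 5.1.** At clock $c$, node $v$ has age $c-t_v$. It is *visible* if its age lies in $[0,T+\rho]$, and it is a *target* if its age lies in $[0,T]$. The *snapshot at $c$* shows $G$, the ages and features of visible nodes, the observed links between visible nodes, and the labels of visible non-targets.

The targets at clock $-T$ are training nodes, so their labels are available.

**Theorem 5.1.** *The joint law of the snapshot and the target labels is the same at clocks $-T$ and $0$. The snapshot at $0$ gives the same posterior for the test labels as the full data.*

Every representation computed from a snapshot therefore has identical training and test laws. Theorem 4.1 lets us learn from a single snapshot.

**Definition 5.2.** The *view* of a target is the rooted isomorphism type of its radius-$R$ ball in the snapshot, with ages rounded to multiples of $w$. The *replay classifier* gives each test node the most frequent label among the targets at clock $-T$ that have the same view. Ties and unseen views are resolved arbitrarily.

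**Theorem 5.2.** *Suppose features and marks lie in fixed finite alphabets, the pairs $(Y_v,X_v)$ are identically distributed, and all edges use one symmetric conditional law. For every $\delta>0$ there are $R=O(\log(1/\delta))$ and $w>0$ such that the replay classifier runs in $O(n)$ time and*

$$\mathrm{Err}(\text{replay})\le\mathrm{Err}(\text{Bayes})+\delta+O(n^{-1/2}).$$

*Here $\mathrm{Err}$ is the expected number of test errors divided by $nT/H$. The bound is uniform over graphs of degree at most $D$ and over the unknown label, feature and mark laws.*

**Sketch of proof.** The counts of view–label pairs have equal means at the two clocks, and they concentrate. The classifier therefore competes with every rule based on views. One such rule is nearly Bayes optimal by Corollary 4.1.1. Both theorems are proved in Appendix A.7.

## 6 Synthetic Counterexamples

**Theorem 6.1.** *Fix $k,T,H$ satisfying Assumption 3, with $H\ge4\rho$. Make either of the following changes:*

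*(a) label each node independently with a fixed probability $\eta\in(0,1)$, instead of chronologically;*

*(b) round timestamps down to multiples of $T$, so that all test nodes share one timestamp.*

*For every $\zeta>0$ there are $D$ and $q$ with the following property. For every $R$, some model has a test node whose Bayes accuracy is at least $1-\zeta$, while every radius-$R$ rule has accuracy at most $2\zeta$.*

**Sketch of proof.** On a tree, threshold secret sharing (Shamir, 1979) makes a label recoverable exactly when enough of its children are. This is bootstrap percolation (Chalupa et al., 1979), and under either change it has two stable states. See Appendix A.8.

The same labels and marks satisfy Theorem 4.1 under the split of Section 3.2. Locality is therefore caused by the split.

## 7 Conclusions

In a stationary temporal graph with finite memory, a chronological split makes the posterior local, whatever the geometry or the signal strength. Replay removes the distribution shift without changing the posterior. Together, these facts give a linear-time learner that approaches the Bayes error.

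**Limitations.** Our decay rate is exponentially small in the degree, and the constants in the running time and sample size are very large. The results do not prescribe a practical depth. They are informative when $G$ is sparse, and do not treat a complete $G$ with link probabilities of order $1/n$. Growing arrival rates, label-dependent decay, untruncated decay, and horizons longer than the memory $\rho$ are not covered. We report no experiments.

## References

M. Aizenman and G. Grimmett. Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.*, 1991.

M. Aizenman and B. Simon. Local Ward identities and the decay of correlations in ferromagnets. *Commun. Math. Phys.*, 1980.

Anonymous. IMPaCT GNN: Imposing invariance with message passing in chronological split temporal graphs. Manuscript under review.

A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

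A. Baranwal, K. Fountoulakis, and A. Jagannath. Optimality of message-passing architectures for sparse graphs. *NeurIPS*, 2023.

J. Chalupa, P. Leath, and G. Reich. Bootstrap percolation on a Bethe lattice. *J. Phys. C*, 1979.

A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields*, 2021.

Y. Gu and Y. Polyanskiy. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.

B. Hajek and S. Sankagiri. Community recovery in a preferential attachment graph. *IEEE Trans. Inf. Theory*, 2019.

K. Kasai. Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC. arXiv:2609.24568, 2026.

S. Kudekar, T. Richardson, and R. Urbanke. Spatially coupled ensembles universally achieve capacity under belief propagation. *IEEE Trans. Inf. Theory*, 2013.

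S. Kudekar, T. Richardson, and R. Urbanke. Wave-like solutions of general 1-D spatially coupled systems. *IEEE Trans. Inf. Theory*, 2015.

S. Kumar, A. Young, N. Macris, and H. Pfister. Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels. *IEEE Trans. Inf. Theory*, 2014.

Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.*, 2020.

A. Shamir. How to share a secret. *Commun. ACM*, 1979.

L. Tashman. Out-of-sample tests of forecasting accuracy: An analysis and review. *Int. J. Forecast.*, 2000.

K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.*, 1971.

Y. Wu, M. Bateni, A. Linhares, F. Almeida, A. Montanari, A. Norouzi-Fard, and J. Tardos. Streaming belief propagation for community detection. arXiv:2106.04805, 2021.

Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2023.

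## A Appendix

Components that do not contain $o$ are irrelevant, so assume $G$ is connected. Let $Z$ be the one-hot vector of $Y_o$. Put $\Lambda=\varepsilon^{-3}$. Since (1) forces $\varepsilon\le1/2$, we have $\Lambda\ge8$.

### A.1 The Effect of One Link

For a set $U\ni o$ of unlabelled nodes and coin probabilities $\kappa\in[0,1-\varepsilon]^E$, define

$$\Psi(U,\kappa)=\mathbb E\,\big|\mathbb E[Z\mid X,Y_{V\setminus U},W]\big|^2 .$$

The Bayes squared-error risk is $1-\Psi$. Revealing a label cannot decrease $\Psi$. Assumption 1 gives two further facts.

- **(F1)** $\Psi$ does not depend on $\kappa_e$ if both endpoints of $e$ are labelled.
- **(F2)** If all edges at $u\ne o$ have $\kappa_e=0$, then revealing $Y_u$ does not change $\Psi$.

Fix $E'\subseteq E$. Let $\mathcal H$ contain all observations except $(W_e)_{e\in E'}$, and put $\tilde Z=Z-\mathbb E[Z\mid\mathcal H]$. For $A\subseteq E'$, let $\mathbf 1_A$ indicate that all marks $O_e$, $e\in A$, are non-null, and put

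$$\Pi_A=\prod_{e\in E'\setminus A}\big(1-\kappa_e\mathbf 1\{O_e\ne\varnothing\}\big).$$

Split according to the set $A$ of non-null observed links in $E'$. By Bayes' rule, observing the links in $E'$ increases $\Psi$ by

$$\sum_{A\subseteq E'}\Big(\prod_{e\in A}\kappa_e\Big)\,
\mathbb E\left[\mathbf 1_A\,
\frac{\big|\mathbb E[\tilde Z\,\Pi_A\mid\mathcal H,O_A]\big|^2}{\mathbb E[\Pi_A\mid\mathcal H,O_A]}\right]. \tag{3}$$

The denominators are at least $\varepsilon^{|E'|}$. Taking $E'=E$ shows that $\Psi$ is smooth in $\kappa$. Write $\partial_e=\partial/\partial\kappa_e$.

**Lemma 1.** *We have $0\le\partial_e\Psi\le\varepsilon^{-2}$. Let $f$ be $\Psi$ minus a constant, viewed as a function of $\kappa_e$ alone, with $f(0)\ge0$. Then*

$$\max\{f(x),f'(x)\}\le\Lambda f(x')\qquad\text{for }x\in[0,1-\varepsilon],\ x'\in[\varepsilon,1-\varepsilon]. \tag{4}$$

*Proof.* Take $E'=\{e\}$ and $I=\mathbf 1\{O_e\ne\varnothing\}$. Put

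$$p=\mathbb E[I\mid\mathcal H],\qquad m=\mathbb E[I\tilde Z\mid\mathcal H],\qquad
Q=\mathbb E\big[I\,|\mathbb E[\tilde Z\mid\mathcal H,O_e]|^2\,\big|\,\mathcal H\big].$$

Cauchy–Schwarz gives $|m|^2\le pQ$. Let $\alpha=\mathbb EQ\le1$. By (3),

$$f(x)=f(0)+x\alpha+\mathbb E\frac{x^2|m|^2}{1-xp}.$$

Consequently,

$$\alpha\le f'(x)=\alpha+\mathbb E\frac{(2x-x^2p)|m|^2}{(1-xp)^2}
\le\mathbb E\frac{Q}{(1-xp)^2}\le\varepsilon^{-2}\alpha .$$

Both $f(x)$ and $f'(x)$ are thus at most $f(0)+\varepsilon^{-2}\alpha$, while $f(x')\ge f(0)+\varepsilon\alpha$. This proves (4). ∎

### A.2 The Effect of One Node

Fix $u\ne o$. Fix which other nodes are labelled, and fix the coin probabilities away from $u$. In this subsection $\kappa$ denotes the probabilities on the edges at $u$. Edges whose probability is fixed at zero are omitted. Let $N$ and $L$ be the edges from $u$ to unlabelled and labelled neighbors, respectively.

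Let $g(\kappa)$ and $\bar g(\kappa)$ be the increases of $\Psi$ over its value at $\kappa=0$, with $u$ unlabelled and labelled respectively. By (F2) the two baselines agree, so $0\le g\le\bar g$. By (F1), $\bar g$ depends only on $\kappa_N$.

**Lemma 2.** *Let $\kappa^a,\kappa^b$ have all their $N$-coordinates in $[\varepsilon,1-\varepsilon]$, and put*

$$\sigma=\big[\bar g(\kappa^a)-g(\kappa^a)\big]+g(\kappa^b). \tag{5}$$

*For $f\in\{g,\bar g\}$, every $\kappa$ and every edge $e$ at $u$,*

$$f(\kappa)\le\Lambda^{2d_u}\sigma,\qquad\partial_ef(\kappa)\le\Lambda^{2d_u+1}\sigma .$$

*Proof.* Apply (4) to one coordinate at a time, and then use monotonicity in $\kappa_L$:

$$g(\kappa^a_N,0)\le\Lambda^{d_u}g(\kappa^b_N,0)\le\Lambda^{d_u}g(\kappa^b). \tag{6}$$

Next use the probabilities $\kappa^a$. Let $\mathcal G$ contain all observations except $Y_u$ and $W_L$. Put

$$\bar M=\mathbb E[Z\mid\mathcal G,Y_u],\qquad M=\mathbb E[Z\mid\mathcal G,W_L].$$

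Given $\mathcal G$ and $Y_u$, the links $W_L$ are independent of $Z$. Hence $\bar g(\kappa^a)-g(\kappa^a)=\mathbb E|\bar M-M|^2$.

The event that all coins in $L$ fail has probability at least $\varepsilon^{d_u}$ and is independent of $(\mathcal G,Y_u)$. On this event $W_L$ is null, so $M$ coincides with a $\mathcal G$-measurable variable. The best $\mathcal G$-measurable approximation of $\bar M$ is $\mathbb E[Z\mid\mathcal G]$. Therefore

$$\bar g(\kappa^a)-g(\kappa^a)\ge\varepsilon^{d_u}\,\mathbb E\big|\bar M-\mathbb E[Z\mid\mathcal G]\big|^2
=\varepsilon^{d_u}\big[\bar g(\kappa^a)-g(\kappa^a_N,0)\big]. \tag{7}$$

Together, (6) and (7) give $\bar g(\kappa^a)\le\Lambda^{d_u}\sigma$. Applying (4) to the $N$-coordinates once more,

$$f(\kappa)\le\bar g(\kappa)\le\Lambda^{d_u}\bar g(\kappa^a)\le\Lambda^{2d_u}\sigma .$$

The derivative bound follows from this and (4). ∎

### A.3 The Conservation Law

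Give each $u\ne o$ a deterministic window $-T\le a_u\le b_u\le0$. Declare $u$ to be

- *labelled* if $t_u<a_u$;
- *unlabelled* if $a_u\le t_u\le b_u$;
- *absent* if $t_u>b_u$.

The target is always present and unlabelled. Set $\kappa_{uv}=k(t_u-t_v)$ when both endpoints are present, and $\kappa_{uv}=0$ otherwise. Now $\Psi$ is a function of the timestamps, and $\mathbb E$ averages over all of them except $t_o$.

Fix all timestamps except $t_u$. Let $\kappa(t)$ be the vector of values $k(t-t_v)$ over the present neighbors $v$ of $u$. Define $\sigma_u$ by (5), with $\kappa^a=\kappa(a_u)$ and $\kappa^b=\kappa(b_u)$.

Unlabelled neighbors have timestamps in $[-T,0]$, so Lemma 2 applies by (1). Note that $\sigma_u$ does not depend on $t_u$. For $u\ne o$ and $v\sim u$, put

$$s_u=\mathbb E\sigma_u\ge0,\qquad
J_{uv}=H\,\mathbb E\big[\mathbf 1\{u,v\text{ present}\}\,k'(t_u-t_v)\,\partial_{uv}\Psi\big].$$

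**Lemma 3.** *For every choice of windows, $J_{uv}=-J_{vu}$ whenever $u,v\ne o$. Moreover,*

$$s_u=\sum_{v\sim u}J_{uv},\qquad\sum_{v\sim u}|J_{uv}|\le\frac{s_u}{\ell_u},\qquad|J_{uo}|\le2\varepsilon^{-2}. \tag{8}$$

*Proof.* Antisymmetry holds because $k'$ is odd.

At $t=-H$, the lag to every unlabelled neighbor is at least $H-T\ge\rho$. Thus $\bar g(\kappa(-H))=0$, and the fundamental theorem of calculus gives

$$\sigma_u=\int_{-H}^{a_u}\frac{d}{dt}\bar g(\kappa(t))\,dt+\int_{a_u}^{b_u}\frac{d}{dt}g(\kappa(t))\,dt. \tag{9}$$

Expand by the chain rule and average over the other timestamps. Since $t_u$ has density $1/H$, this is the first identity in (8).

We have $\int|k'|\le2$. Lemma 2 therefore gives

$$\sum_{v\sim u}|J_{uv}|\le2d_u\Lambda^{2d_u+1}s_u\le\Lambda^{4d_u}s_u=s_u/\ell_u .$$

The last bound in (8) follows in the same way from $\partial_e\Psi\le\varepsilon^{-2}$. ∎

### A.4 Proof of Theorem 4.1

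**Decay of the sources.** For $x\ge0$, let $A_x=\{u:\Delta(u)>x\}$ and $S(x)=\sum_{u\in A_x}s_u$. Currents inside $A_x$ cancel, so

$$S(x)=\sum_{u\in A_x}\ \sum_{v\sim u,\ v\notin A_x}J_{uv}.$$

Since $A_0=V\setminus\{o\}$, this gives

$$S(0)\le2\varepsilon^{-2}d_o. \tag{10}$$

If $u\in A_x$ has a neighbor outside $A_x$, then $\Delta(u)-\ell_u\le x<\Delta(u)$. By (8),

$$S(x)\le\sum_{u\ne o}\frac{s_u}{\ell_u}\,\mathbf 1\{\Delta(u)-\ell_u\le x<\Delta(u)\}.$$

Put $\Phi(x)=\int_x^\infty S=\sum_{u\ne o}(\Delta(u)-x)_+\,s_u$. Integrating the last inequality over $[x,\infty)$ yields $\Phi(x)\le S(x)$. Since $S=-\Phi'$ almost everywhere,

$$\Phi(x)\le e^{-x}\Phi(0)\le e^{-x}S(0).$$

The sum of $s_u$ over $F$ is at most $\Phi(r-1)$ if $r\ge1$, and at most $S(0)$ otherwise. In both cases, for every choice of windows,

$$\sum_{u\in F}s_u\le e^{1-r}S(0)\le6\,\varepsilon^{-2}d_o\,e^{-r}. \tag{11}$$

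**Closing the windows.** Let $h(a,b)=\mathbb E\Psi$. It is a finite sum, over the statuses of the nodes, of integrals of continuous functions over boxes. It is therefore continuously differentiable, with

$$\frac{\partial h}{\partial a_u}=\frac1H\,\mathbb E\big[\bar g(\kappa(a_u))-g(\kappa(a_u))\big],\qquad
\frac{\partial h}{\partial b_u}=\frac1H\,\mathbb E\,g(\kappa(b_u)).$$

Both derivatives lie in $[0,s_u/H]$.

When all windows equal $[-T,0]$, we have $h=\mathbb E|P|^2$. Raising $a_u$ to $0$ simultaneously for all $u\in F$ turns $h$ into $\mathbb E|P_F^+|^2$. Lowering $b_u$ to $-T$ instead turns it into $\mathbb E|P_F^-|^2$. Inequality (11) holds along both paths, so

$$\mathbb E|P_F^+|^2-\mathbb E|P_F^-|^2\le\frac{2T}{H}\cdot6\,\varepsilon^{-2}d_o\,e^{-r}.$$

By (1), $\rho>T$ and hence $2T\le H$. The three posteriors are conditional expectations with respect to nested $\sigma$-fields. The left side therefore equals the left side of (2). ∎

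### A.5 Proofs of the Corollaries

**Corollary 4.1.1.** Apply Theorem 4.1 with $r=\varepsilon^{12D}R$. For $\hat y=\arg\max P_R^-$,

$$\max_yP(y)-P(\hat y)\le\sqrt2\,|P-P_R^-|.$$

Taking expectations gives the stated bound. The posterior $P_R^-$ is computed by summing over the labellings of a ball of bounded size.

For necessity, let $o$ be an end of a path of length $R+1$. Use uniform binary labels and marks $Y_u\oplus Y_v$. Only the far end has a feature, which equals its label. With probability at least $(\varepsilon T/H)^{R+1}$, all nodes are test nodes and all coins succeed. On this event the full data determine $Y_o$, while a radius-$R$ rule errs with probability $1/2$. ∎

**Corollary 4.1.2.** For $z\in[1/2,1]$, the profile $zk$ satisfies Assumption 3 with $\varepsilon'=\varepsilon/2$. Every edge has an endpoint other than $o$. Lemma 2 and (10), applied with $\varepsilon'$, give

$$\frac{dh}{dz}\le\sum_e\mathbb E\,\partial_e\Psi\le(\varepsilon')^{-12D}S(0)\le2D(\varepsilon')^{-12D-2}.$$

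Integrate over $z\in[1-\delta,1]$. ∎

### A.6 Proof of Theorem 4.2

Write $[t]$ for the rounded time. Define statuses from the unrounded times as in Appendix A.3, but use rounded times inside $k$ and $k'$. Thus $\kappa(t)_v=k(t-[t_v])$, and $\sigma_u$ uses $\kappa([a_u])$ and $\kappa([b_u])$. Lemma 2 and antisymmetry are unchanged. Below, $C$ depends only on $k,T,H,D$.

We first bound the second derivatives of $f\in\{g,\bar g\}$. Apply (3) to the edges at $u$. The conditional expectations in each numerator and denominator are affine in each coordinate of $\kappa$. Each denominator has bounded coefficients and lies in $[\varepsilon^D,1]$.

The coefficients of a multi-affine function are at most a constant times its largest norm on the grid with coordinates in $\{1/4,1/2\}$. All terms in (3) are nonnegative. Hence every second derivative of $f$ is at most $C$ times the sum of $f$ over that grid. By Lemma 2, this is at most $C\sigma_u$.

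It follows that $t\mapsto f(\kappa(t))$ has first and second derivatives bounded by $C\sigma_u$. Rounding the endpoints in (9), or the arguments of its integrands, changes its right side by at most $Cw\sigma_u$. Therefore

$$\Big|s_u-\sum_vJ_{uv}\Big|\le Cws_u,\qquad\sum_v|J_{uv}|\le Cs_u,\qquad|J_{uo}|\le C.$$

For $Cw\le1/2$ we get $s_u\le2\sum_vJ_{uv}$. The first part of Appendix A.4 now applies, with inequalities in place of identities and every length equal to $1/(2C)$.

Along the two interpolation paths, $h$ is continuous, and the derivative formulas hold between grid points. At the ends of the paths, statuses depend only on rounded times. The second part of Appendix A.4 thus applies as well. ∎

### A.7 Proofs of Theorems 5.1 and 5.2

**Theorem 5.1.** At either clock, the nodes have independent ages with density $1/H$ on $[0,T+\rho]$, and are invisible otherwise. Given the visible ages, the labels, features and links have the same law at both clocks, because coins depend only on age differences.

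At clock $0$, the invisible nodes are labelled and cannot link to test nodes. By Assumption 1, their data factor out of the posterior. ∎

**Theorem 5.2.** Choose $R$ so that the bound in Corollary 4.1.1 is at most $\delta/2$.

In Bayes' formula for $P_R^-$, the factors $k(t_u-t_v)$ of non-null links cancel. Given which nodes are targets, ages enter only through the factors

$$1-k(t_u-t_v)\,\mathbb P(O_{uv}\ne\varnothing\mid Y_u,X_u,Y_v,X_v)\ge\varepsilon$$

of null links. There are boundedly many such factors, and $k$ is Lipschitz. Rounding the ages therefore changes $P_R^-$ by $O(w)$, uniformly over the laws. The formula is invariant under rooted isomorphisms. So for small $w$, some rule based on views is within $\delta$ of the Bayes error.

Let $N_c(\omega,y)$ count the targets at clock $c$ with view $\omega$ and label $y$. The number of possible views is bounded independently of $n$. By Theorem 5.1, $N_0$ and $N_{-T}$ have a common mean $\mu$. Each count has variance $O(n)$, since the indicators of roots more than $2R$ apart are independent.

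The number of correct replay predictions is at least

$$\sum_\omega\max_y\mu(\omega,y)-\sum_{\omega,y}\big(|N_0-\mu|+2|N_{-T}-\mu|\big)(\omega,y).$$

The first term is the largest expected number of correct predictions among rules based on views. The second has expectation $O(\sqrt n)$. Dividing by $nT/H$ proves the error bound. Each view is computed in constant time. ∎

### A.8 Proof of Theorem 6.1

Assume $\zeta\le1/8$. Take a tree of depth $R+1$ with root $o$, in which every internal node has $b$ children. Choose a prime $p>\max\{b,1/\zeta\}$.

Labels are uniform polynomials over $\mathbb F_p$ of degree less than $\theta$, with $\theta$ chosen below. The edge from $u$ to its $i$-th child $v$ has mark $Y_u(i)+Y_v(0)$. The features of the leaves equal their labels, and other nodes have no features.

Call a node *solved* if its label is given, or if at least $\theta$ of its children are solved and linked to it by a successful coin. A solved label is determined by interpolation.

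If $u$ is not solved, then $Y_u(0)$ is uniform given the data in its subtree. This follows by induction. Unsolved children mask their marks with independent uniform values. The remaining marks give fewer than $\theta$ evaluations of $Y_u$ at nonzero points, and these are independent of $Y_u(0)$.

Define $m_1$, $m_2$ and a time interval $I$ as follows.

- In case (a), let $m=H^{-1}\int k$, $m_1=\eta m$, $m_2=(1-\eta)m$ and $I=[-H+\rho,-\rho]$. For $t\in I$, all the mass of $k(t-\cdot)$ lies in $[-H,0]$, and at least half of it lies in $I$.
- In case (b), let $I=[-T,0)$. Let $m_1$ be the probability that a child of a test node is labelled and linked to it. Let $m_2=k(0)T/H$ be the probability that the child is unlabelled and linked to it.

Put $\theta=\lceil(m_1+m_2/4)b\rceil$, and condition the root to be a test node with timestamp in $I$. Given a node's timestamp, the contributions of its children are independent.

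**With the full data,** we claim that an unlabelled node with any timestamp in $I$ is solved with probability at least $1-\zeta$. This holds at the leaves. If it holds one level down, each child is solved and linked with probability at least

$$m_1+(1-\zeta)m_2/2\ge m_1+7m_2/16.$$

For large $b$, Hoeffding's inequality completes the induction.

**With the data within distance $R$,** we claim that an unlabelled node with any timestamp is solved with probability at most $\zeta$. At depth $R$ this probability is zero. If the claim holds one level down, each child is solved and linked with probability at most

$$m_1+\zeta m_2\le m_1+m_2/8.$$

Hoeffding's inequality again completes the induction.

The required $b$ does not depend on $R$. The Bayes accuracy at the root is at least $1-\zeta$, and every radius-$R$ rule has accuracy at most $\zeta+1/p\le2\zeta$. Take $D=b+1$ and $q=p^\theta$. ∎
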